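# Rate-Optimal Weighting for Nonparametric Instrumental Variable Estimators without Link Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the moment conditions of a nonparametric instrumental regression should be weighted when the whole function is of interest. The function has Sobolev smoothness $l$ in $d<2l$ regressors with a bounded density. No link, source or completeness condition is imposed. We construct a Tikhonov regularized estimator whose weighting matrix, regularization parameter and number $K$ of instruments are chosen by semidefinite programming from a sample of size $T$. Its Mean Integrated Square Error (MISE) is within a constant factor of the minimax risk of an oracle who knows the distribution of regressors and instruments. This holds at every such distribution, provided that a standard instrument basis approximates the first stage well enough and that $K\log T$ times the oracle risk is small. Up to the logarithm, the last condition cannot be relaxed in general. We then compare the usual estimators by their worst-case MISE with known operator. Under inverse-variance weighting, the MISE of the Sobolev penalty is at most a constant times the minimax risk to the power $1-d/(4l)$. The exponent is sharp, and no such guarantee exists when $2l\le d$. The $L^2$ penalty can be arbitrarily slower, under any weighting.

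*Keywords and phrases:* Instrumental Variable, Tikhonov Regularization, Optimal Weighting, Minimax Risk, Many Weak Instruments.

*JEL classification:* C13, C14, C26.

## 1 Introduction

Nonparametric instrumental variable (IV) regression is usually estimated by sieves or by penalization. Sieve methods go back to Newey and Powell (2003), Ai and Chen (2003) and Blundell, Chen and Kristensen (BCK, 2007). Hall and Horowitz (HH, 2005) and Darolles, Fan, Florens and Renault (DFFR, 2011) penalize the $L^2$ norm. Gagliardini and Scaillet (GS, 2012) penalize a Sobolev norm, and obtain the exact asymptotic MISE of this Tikhonov Regularized (TiR) estimator.

The optimality theory for these methods assumes that the conditional expectation operator is aligned with the smoothness of the unknown function. Source conditions do so by measuring smoothness in the eigenbasis of the operator (HH, DFFR). Link and stability conditions require the operator to act roughly like a monotone filter on frequencies (BCK; Chen and Reiss, 2011; Chen and Christensen, 2018; Chen, Christensen and Kankanala, 2025). Recent work keeps conditions of one kind or the other (Meunier, Li, Christensen and Gretton, 2024; Baquet and Van Bever, 2026; Han, Lane and Sokullu, 2026). Economic theory says little about such alignment.

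GS leave open two questions that lie outside this theory. The first is how to choose the weighting of the minimum distance criterion when the target is a function (their Section 5). The second is how the Sobolev and $L^2$ penalties compare for a general operator (their Section 6.2).

This paper answers both questions up to constant factors, for the worst-case MISE over a Sobolev ball. We call the distribution $P$ of regressors and instruments the *design*. Our benchmark is the minimax risk $R_T(P)$ of an oracle who knows the design.

The main result is a feasible TiR estimator, with an estimated weighting matrix, that attains this benchmark design by design. Let the Sobolev order $l$ and the number $d$ of regressors satisfy the embedding condition $2l>d$. Take a bounded regressor density and a well-conditioned instrument basis with first-stage approximation error $\epsilon_K$. The MISE is then at most a constant times $R_T(P)$ whenever $(K\log T+T\epsilon_K^2)R_T(P)$ is small for some $K$. This follows from a finite-sample bound that needs no such smallness, and no identification. For discrete instruments, a lower bound shows that the condition on $K$ is sharp up to the logarithm.

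The weighting matters for the rate. Inverse-variance weighting is efficient for finite-dimensional parameters (Chamberlain, 1987; Ai and Chen, 2003). In the MISE formula of GS it guarantees the order $R_T(P)^{1-d/(4l)}$ at every design, and no better at some. The embedding condition is necessary for any guarantee of this kind. Thus the Sobolev penalty can lose to the $L^2$ penalty, but only by this power, whereas the $L^2$ penalty can lose by an arbitrary amount. With a uniform first-stage error, the three procedures already have three different rates: $T^{-1/4}$ for the $L^2$ penalty, $T^{-4/13}$ for the Sobolev penalty, and $T^{-1/3}$ for our estimator.

Several ingredients come from earlier work. When the operator is known, near-minimax linear estimation over an ellipsoid is well understood (Pinsker, 1980; Pilz, 1986; Juditsky and Nemirovski, 2018; Pathak, Wainwright and Xiao, 2024). Our Proposition 1 is a version of that theory, transferred to IV by the reduction of Chen and Reiss (2011). Designing a criterion through a matrix inequality is the idea behind the polyhedral estimates of Juditsky and Nemirovski (2020). Bekri, Juditsky and Nemirovski (2023) extend these to an uncertain observation matrix. Weighting operators appear in Carrasco and Florens (2000), and Beyhum, Lapenta and Lavergne (2023) combine a fixed one with a roughness penalty. To our knowledge, the attainment of the oracle risk with an estimated and unaligned operator, the threshold on $K$, and the ranking of the usual estimators are new.

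Section 2 characterizes the oracle risk. Section 3 defines the estimator, and Section 4 bounds its MISE. Section 5 treats standard weighting and the choice of penalty. Section 6 gives two examples, and Section 7 covers computation. All proofs are in the Appendices.

## 2 Ill-posedness at a given design

We observe an i.i.d. sample $(Y_t,X_t,Z_t)$, $t=1,\dots,T$, from the model

$$Y=\varphi_0(X)+U,\qquad E[U|Z]=0,\qquad E[U^2|Z]\le\sigma^2. \tag{1}$$

The regressor $X$ takes values in $[0,1]^d$. The instrument vector $Z$ may be discrete or continuous, and may share components with $X$. The function $\varphi_0$ belongs to the Sobolev space $H=H^l([0,1]^d)$ of integer order $l\ge1$, with norm $\|h\|_H^2=\sum_{|\alpha|\le l}\|\nabla^\alpha h\|^2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2=L^2([0,1]^d)$, of $L^2_Z=L^2(P_Z)$, and of Euclidean spaces.

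**Assumption 1:** *The density of $X$ is bounded by a constant $\zeta\ge1$.*

**Assumption 2:** *The embedding condition $p:=d/(2l)<1$ holds.*

By Assumption 1, $Ah=E[h(X)|Z]$ defines a bounded operator from $L^2$ to $L^2_Z$. As in GS, $A^*$ is its adjoint for the Sobolev scalar product and $\tilde A$ its adjoint for the $L^2$ scalar product. Let $\iota:H\to L^2$ be the inclusion. For operators defined on $H$, the operator norm $\|\cdot\|$ and the Hilbert–Schmidt norm $\|\cdot\|_{HS}$ refer to the Sobolev norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $l,d,\zeta$.

We use two standard facts. First, for all $l$ and $d$, there is an orthonormal basis $e_0=1,e_1,\dots$ of $L^2$ that is orthogonal in $H$, and for which the numbers $\gamma_j=\|e_j\|_H^{-2}$ are nonincreasing and satisfy

$$\gamma_j\asymp(1+j)^{-1/p} \tag{2}$$

(Edmunds and Evans, 1987, Chapter V). Second, under Assumption 2 there is a constant $\kappa=\kappa(l,d)$ such that

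$$\|h\|_\infty\le\kappa\|h\|^{1-p}\|h\|_H^{p}\le\kappa\|h\|_H \tag{3}$$

(Adams and Fournier, 2003, Theorem 5.8).

The oracle risk is $R_T(P)=\inf_{\hat\varphi}\sup E\|\hat\varphi-\varphi_0\|^2$. The estimator may depend on $P$. The supremum runs over all $\varphi_0$ with $\|\varphi_0\|_H\le1$ and all distributions with design $P$ that satisfy (1) with $\sigma=1$.

**Definition 1:** *Let $B$ be a bounded operator from $H$ to a Hilbert space. A nonnegative trace class operator $W$ and a number $\lambda>0$ stabilize $B$ if*

$$\|h\|^2\le\langle Bh,WBh\rangle+\lambda\|h\|_H^2\qquad\text{for all }h\in H. \tag{4}$$

*The cost of the pair $(W,\lambda)$ is $\lambda+\operatorname{tr}W/T$. We write $\rho_T(B)$ for the infimum of the cost over stabilizing pairs.*

Inequality (4) says that the penalized minimum distance criterion dominates the loss. The two parts of the cost pay for bias and variance.

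**Proposition 1:** *Under Assumptions 1 and 2, for every design and every $T\ge1$,*

$$\frac{\rho_T(A)}{(1+\pi^2)(1+\kappa^2)}\le R_T(P)\le(1+\kappa)^2\rho_T(A).$$

A second quantity measures sensitivity to errors in the operator:

$$\beta(B,\tau)=\sup\{\|h\|^2:\ \|h\|_H\le1,\ \|Bh\|\le\tau\|h\|\}. \tag{5}$$

It is the squared size of the largest smooth function for which the instruments have strength at most $\tau$. Since $\|W\|\le\operatorname{tr}W$, inequality (4) gives, for any real $T>0$,

$$\|h\|^2\le\rho_T(B)\max\{\|h\|_H^2,\ T\|Bh\|^2\}. \tag{6}$$

Applied to the functions in (5), this yields

$$\beta(B,\tau)\le\rho_T(B)\ \text{ if }\ T\tau^2\rho_T(B)<1,\qquad\text{and}\qquad\beta(B,\tau)\le\rho_{1/\tau^2}(B)\ \text{ always.} \tag{7}$$

## 3 The weighted Tikhonov Regularized estimator

Let $T=2n$. Fix a number $L\ge1$ and a nonempty set $\mathcal K$ of integers in $[1,T/L]$. For each $K\in\mathcal K$, let $b^K(z)\in\mathbb R^K$ be a vector of instrument functions.

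**Assumption 3:** *For each $K\in\mathcal K$, $\sup_z\|b^K(z)\|^2\le\zeta K$, and the eigenvalues of $G_K=E[b^K(Z)b^K(Z)']$ lie in $[1/\zeta,\zeta]$.*

This restricts only the marginal distribution of $Z$. It holds for normalized spline or cosine bases when $Z$ has a density bounded above and below on a cube. It also holds for scaled indicators when $Z$ takes $K$ values with comparable probabilities.

Let $A_K$ be $A$ followed by the orthogonal projection on the span of $b^K$. The approximation error is $\epsilon_K=\sup_{\|h\|\le1}\|(A-A_K)h\|$. It is zero for a discrete instrument with a full set of indicators. The two halves of the sample give

$$\hat B_Kh=\frac1n\sum_{t\le n}b^K(Z_t)h(X_t),\qquad\hat m_K(\varphi)=\frac1n\sum_{t>n}b^K(Z_t)\big(Y_t-\varphi(X_t)\big).$$

**Definition 2:** *Let $(\hat K,\hat W,\hat\mu)$ minimize $\mu+\operatorname{tr}W/T$ over $K\in\mathcal K$ and over the pairs $(W,\mu)$ that stabilize $\hat B_K$ and satisfy*

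$$\|W\|\le\frac{T}{4KL}. \tag{8}$$

*Put $\hat\lambda=\hat\mu+(1+\operatorname{tr}\hat W)/T$. The weighted TiR estimator is*

$$\hat\varphi=\arg\min_{\varphi\in H}\ \hat m_{\hat K}(\varphi)'\,\hat W\,\hat m_{\hat K}(\varphi)+\hat\lambda\|\varphi\|_H^2. \tag{9}$$

The pair $(0,1)$ is always feasible, so the estimator is defined for every sample. The cap (8) prevents the weights from exploiting correlations that are only sampling noise. The procedure uses neither $\sigma$ nor $\|\varphi_0\|_H$.

## 4 Mean Integrated Square Error

Write $v=\sigma^2+\|\varphi_0\|_H^2$ and $\tau_K=8\sqrt{\zeta KL/T}$.

**Proposition 2:** *Under Assumptions 1–3, there are constants $C_0$ and $C$, depending only on $l,d,\zeta$, such that for $L\ge C_0\log T$:*

*(i) $E\|\hat\varphi-\varphi_0\|^2\le Cv\,\min_{K\in\mathcal K}\{\rho_T(A_K)+\beta(A_K,\tau_K)\}$;*

*(ii) $E\|\hat\varphi-\varphi_0\|^2\le Cv\,\{R_T(P)+\min_{K\in\mathcal K}\beta(A,\tau_K+8\epsilon_K)\}$;*

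*(iii) $E\big[\|\hat\varphi-\varphi_0\|^2/\hat\lambda\big]\le Cv$.*

The choice $L=(\log T)^2$ meets the requirement for large $T$ without knowledge of $\zeta$. Combining part (ii) with (7) and Proposition 1 gives the optimality result.

**Corollary 1:** *Under the conditions of Proposition 2, $E\|\hat\varphi-\varphi_0\|^2\le Cv\,R_T(P)$ whenever*

$$(KL+T\epsilon_K^2)\,R_T(P)\le c\qquad\text{for some }K\in\mathcal K. \tag{10}$$

*For a fixed design with $R_T(P)\asymp(\log T)^{-a}$, $a>0$, the MISE is also $O(R_T(P))$ if $\min_{K\in\mathcal K}(\tau_K+\epsilon_K)=O(T^{-b})$ for some $b>0$.*

The familiar polynomial case is covered too. Under the link condition $\|Ah\|^2\asymp\sum_j\gamma_j^{a/l}\langle h,e_j\rangle^2$, Hölder's inequality gives $\beta(A,\tau)=O(\tau^{2l/a})$. Take $K\asymp T^{d/(2l+2a+d)}$ and $L=(\log T)^2$, and suppose $\epsilon_K=O(K^{-a/d})$. The second term in (ii) is then at most of the usual order $T^{-2l/(2l+2a+d)}$.

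Part (iii) shows that $\hat\lambda$ is an observable measure of accuracy. Given a bound on $v$, the $L^2$ ball around $\hat\varphi$ with squared radius $Cv\hat\lambda/\alpha$ covers $\varphi_0$ with probability at least $1-\alpha$. This remains true if the instruments are irrelevant.

The next result shows that the cost of the first stage is not an artifact of our estimator. We write $f(x|z)$ for the conditional density of $X$.

**Proposition 3:** *Let Assumption 2 hold.*

*(i) Let $0<r\le c$, $K\ge1/r$ and $T\ge K^4$. There is a finite set of designs, each with $Z$ uniform on $K$ points, $1/2\le f\le3/2$ and $R_T(P)\le Cr$, with the following property. The maximal MISE of any estimator over these designs, with $\|\varphi_0\|_H\le1$ and $\sigma=1$, is at least $c\min\{1,Kr^2\}$.*

*(ii) Let a design satisfy Assumption 1 and $f\ge1/\zeta$. Let $Z$ take $K$ values, each with probability at least $1/(\zeta K)$, and let $K\tau\le c$. Then there is a design $P'$ with the same distribution of $Z$ such that $R_T(P')\ge c\,\beta(A,\tau)$, and whose operator satisfies $\|(A'-A)h\|\le C\tau\|h\|$ for all $h$.*

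By (i), no estimator stays within a constant factor of the oracle when $r\to0$ and $Kr\to\infty$. For discrete instruments, condition (10) is therefore sharp up to the factor $L$. The term $Kr^2$ is the analogue of the many-instrument variance of Bekker (1994). We do not claim that our estimator attains it. By (ii), the second term in Proposition 2 is at most a constant times the oracle risk of a design within first-stage sampling error of $P$.

## 5 Standard weighting and the choice of penalty

For an operator $S:L^2_Z\to L^2$, define

$$M_T(S,\varphi_0)=\|SA\varphi_0-\varphi_0\|^2+\frac{\|S\|_{HS}^2}{T},\qquad M_T(S)=\sup_{\|\varphi_0\|_H\le1}M_T(S,\varphi_0). \tag{11}$$

With a bounded nonnegative weighting operator $W$, the Sobolev and $L^2$ penalties correspond to

$$S_{W,\lambda}=\iota(\lambda+A^*WA)^{-1}A^*W,\qquad\tilde S_{W,\lambda}=(\lambda+\tilde AWA)^{-1}\tilde AW.$$

For $W=I$, $M_T(S,\varphi_0)$ is the asymptotic MISE formula of GS (their Section 5), with unit error variance and no exogenous regressors. Like GS, we base the comparison on this formula. It treats $A$ as known and so charges the usual estimators nothing for the first stage. We also grant them the best regularization parameter:

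$$M_T^*=\inf_{\lambda>0}M_T(S_{I,\lambda}),\qquad\tilde M_T^*=\inf_{\lambda>0}M_T(\tilde S_{I,\lambda}).$$

**Proposition 4:** *Under Assumptions 1 and 2, for every design and every $T\ge1$:*

*(i) $\rho_T(A)/2\le\inf_SM_T(S)\le\inf_{W,\lambda}M_T(S_{W,\lambda})\le\rho_T(A)$;*

*(ii) $M_T^*\le C\rho_T(A)^{1-d/(4l)}$, and hence $M_T^*\le C(\tilde M_T^*)^{1-d/(4l)}$;*

*(iii) if the $e_j$ are eigenfunctions of $\tilde AA$, then $M_T^*\le9\tilde M_T^*$.*

Part (iii) supports the preference of GS for the Sobolev penalty when there is a common eigenbasis, as in their examples. Without a common eigenbasis, part (ii) is the best possible statement.

**Proposition 5:** *Let $l,d\ge1$ and $\omega\ge1$. There is $c=c(l,d,\omega)>0$ such that the following holds for every small $r>0$. There exist a sample size $T$, a design with $1/2\le f\le3/2$ and injective $A$, and a function with $\|\varphi_0\|_H=1$, such that $\tilde M_T^*\le6r$ and*

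$$\inf_{\lambda>0}\ \inf_{I\preceq W\preceq\omega I}M_T(S_{W,\lambda},\varphi_0)\ge\begin{cases}c\,r^{1-d/(4l)}&\text{if }2l>d,\\ c&\text{if }2l\le d.\end{cases}$$

*If $2l>d$, then $T$ can be taken polynomial in $1/r$.*

After rescaling, the infimum covers all weighting functions $\Omega(z)$ with $\sup\Omega/\inf\Omega\le\omega$. No such function removes the loss.

The loss has a simple source. One smooth but poorly identified direction forces $\lambda$ to be small. A small $\lambda$ then admits noise from many other directions in which $\varphi_0$ is too small to be worth estimating. The weights of Definition 2 can switch those directions off.

## 6 Examples

In both examples $l=d=1$ and $Z$ is uniform on $[0,1]$. Then $e_j(x)=\sqrt2\cos(\pi jx)$ for $j\ge1$, and $\gamma_j=1/(1+\pi^2j^2)$.

### 6.1 Uniform first-stage error

Let $V$ be uniform on $[-a,a]$ with $a=\sqrt2-1$, and independent of $Z$. Let $X$ be $Z+V$ reflected into $[0,1]$. Then

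$$Ae_j=\frac{\sin(\pi ja)}{\pi ja}\,e_j,\qquad j\ge1.$$

The eigenfunctions are those of the trigonometric example of GS, but the eigenvalues are not monotone in the frequency. This is boxcar deconvolution, whose minimax theory with known operator is due to Johnstone and Raimondo (2004).

**Proposition 6:** *In this design,*

$$\tilde M_T^*\asymp T^{-1/4},\qquad M_T^*\asymp T^{-4/13},\qquad R_T(P)\asymp T^{-1/3}.$$

*Take $b^K=(e_0,\dots,e_{K-1})'$, $L=(\log T)^2$, and all $K\le T/L$. Then the estimator (9) has MISE $O(T^{-1/3})$.*

### 6.2 An unaligned operator

Proposition 4(ii) has no converse, even for one fixed analytic function in a mildly ill-posed design.

**Proposition 7:** *Let $\vartheta_T\to0$ be any sequence. There exist a real-analytic $\varphi_0$ and a design, with continuous density $1/2\le f\le3/2$ and injective $A$ whose singular values on $L^2$ are of order $j^{-2}$, such that $M_T^*=O(T^{-2/7})$, while*

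$$M_T(S,\varphi_0)\ge\vartheta_T$$

*for all large $T$ and every $S$ for which $SA$ is self-adjoint on $L^2$.*

The lower bound applies to $\tilde S_{W,\lambda}$ for all $W$ and $\lambda$. It also applies to spectral cut-off, iterated Tikhonov regularization and Landweber iteration in $L^2$.

## 7 Numerical implementation

The program in Definition 2 reduces to finite dimension. Replace $\|h\|^2$ in (4) by $\sum_{j<K}\langle h,e_j\rangle^2$, and add $\gamma_K$ to the resulting $\mu$. This produces a stabilizing pair. By Lemma A.1(ii) it at most doubles the minimal cost, so Proposition 2 is unaffected.

The modified constraint need only be checked on the span of $e_0,\dots,e_{K-1}$ and the range of $\hat B_K^*$. It is a linear matrix inequality of order at most $2K$, and the program is semidefinite.

The second step has a closed form. Writing $\hat m_{\hat K}(\varphi)=\hat r-\check B\varphi$, we have

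$$\hat\varphi=\check B^*(\hat\lambda I+\hat W\check B\check B^*)^{-1}\hat W\hat r,$$

which involves one $\hat K\times\hat K$ matrix inversion.

## Appendix 1: Properties of stabilizing pairs

Part (i) of the first lemma is a case of the factorization theorem of Douglas (1966).

**Lemma A.1:** *Suppose that (4) holds with $W\succeq0$ bounded and $\lambda\ge0$.*

*(i) We can write $\iota=SB+D$ with $S^*S\preceq W$ and $\|D\|^2\le\lambda$.*

*(ii) If $B$ has rank at most $K$, there is $h$ with $Bh=0$, $\|h\|_H=1$ and $\|h\|^2\ge\gamma_K$. In particular, $\lambda\ge\gamma_K$.*

**Proof:** (i) By (4), the map $(W^{1/2}Bh,\sqrt\lambda h)\mapsto\iota h$ is a well-defined contraction on a subspace of the product space. Extend it to a contraction $(C_1,C_2)$ on the whole space. Take $S=C_1W^{1/2}$ and $D=\sqrt\lambda C_2$.

(ii) The null space of $B$ meets the span of $e_0,\dots,e_K$ nontrivially. ∎

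The next lemma is the main step towards a feasible estimator. It shows that weights can be capped at little cost, and that capped weights survive errors in the operator.

**Lemma A.2:** *Let $(W,\lambda)$ stabilize $B$. Suppose that $\|(B-B')h\|\le\delta(\|h\|+\sqrt\gamma\|h\|_H)$ for all $h\in H$, with $\delta>0$. Then $B'$ is stabilized by a pair $(W',\lambda')$ with*

$$\|W'\|\le\frac1{8\delta^2},\qquad\operatorname{tr}W'\le4\operatorname{tr}W,\qquad\lambda'=4\big(\lambda+\beta(B,8\delta)+\gamma\big).$$

**Proof:** Put $\tau=8\delta$ and $\beta=\beta(B,\tau)$. By (5) and homogeneity, $\|h\|^2\le\tau^{-2}\|Bh\|^2+\beta\|h\|_H^2$ for all $h$. Lemma A.1 therefore gives two factorizations $\iota=S_0B+D_0=S_1B+D_1$, with

$$\|S_0\|\le1/\tau,\quad\|D_0\|^2\le\beta,\qquad\|S_1\|_{HS}^2\le\operatorname{tr}W,\quad\|D_1\|^2\le\lambda.$$

Let $Q$ be the spectral projection of $S_1S_1^*$ for the interval $(\tau^{-2},\infty)$. Define

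$$S=QS_0+(I-Q)S_1,\qquad D=QD_0+(I-Q)D_1.$$

Then $\iota=SB+D$, $\|S\|^2\le2\tau^{-2}$ and $\|D\|^2\le\lambda+\beta$. Moreover $\|QS_0\|_{HS}^2\le\tau^{-2}\operatorname{rank}Q\le\|QS_1\|_{HS}^2$, so $\|S\|_{HS}^2\le\operatorname{tr}W$.

Since $\delta\|S\|\le1/5$, we have

$$\|h\|\le\|SB'h\|+\tfrac15\big(\|h\|+\sqrt\gamma\|h\|_H\big)+\sqrt{\lambda+\beta}\,\|h\|_H.$$

Hence $\|h\|\le\frac54\|SB'h\|+\frac32\sqrt{\lambda+\beta+\gamma}\,\|h\|_H$. As $(5/4)^2+(3/2)^2<4$, the Cauchy–Schwarz inequality gives the claim with $W'=4S^*S$. ∎

## Appendix 2: Proof of Proposition 1

**Upper bound.** Let $(W,\lambda)$ stabilize $A$, and take $S$ from Lemma A.1. Being Hilbert–Schmidt, it has the form $Sg=E[g(Z)s(Z)]$ with $s(z)\in L^2$ and $E\|s(Z)\|^2\le\operatorname{tr}W$. The estimator $T^{-1}\sum_tY_ts(Z_t)$ has mean $SA\varphi_0$, so its squared bias is at most $\lambda$. By (3), $E[Y^2|Z]\le(1+\kappa)^2$, so its variance is at most $(1+\kappa)^2\operatorname{tr}W/T$.

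**Duality.** Let $H_N$ be the span of $e_0,\dots,e_N$. Let $\rho^{(N)}\le\rho_T(A)\le1$ be the infimal cost when (4) is imposed only on $H_N$.

For a pair with cost at most 2, the quadratic form $\|h\|^2-\langle Ah,WAh\rangle$ has norm at most $1+2T\zeta$ on $L^2$. On the unit ball of $H$ it therefore changes by at most $2(1+2T\zeta)\sqrt{\gamma_N}$ when $h$ is projected on $H_N$. Adding this amount to $\lambda$ restores (4) on all of $H$. Hence $\rho^{(N)}\to\rho_T(A)$.

In the program for $\rho^{(N)}$ we may take $W$ to act on the finite-dimensional space $AH_N$. The program is then a strictly feasible semidefinite program, and strong duality gives

$$\rho^{(N)}=\max\{\operatorname{tr}(\iota\Gamma\iota^*):\ \Gamma\succeq0\text{ on }H_N,\ \operatorname{tr}\Gamma\le1,\ TA\Gamma A^*\preceq I\}.$$

Write a maximizer as $\sum_ih_i\otimes h_i$, with the $h_i$ orthogonal in $H$. Then

$$\sum_i\|h_i\|_H^2\le1,\qquad\sum_i\|h_i\|^2=\rho^{(N)},\qquad F:=\big(T\langle Ah_i,Ah_j\rangle\big)_{i,j}\preceq I.$$

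**Lower bound.** Let $a=(1+\kappa^2)^{-1/2}$ and $\varphi_\theta=a\sum_i\theta_ih_i$ with $|\theta_i|\le1$, so that $\|\varphi_\theta\|_H\le a$. Let $Y=(A\varphi_\theta)(Z)+aV$, where $V$ is standard normal and independent of $(X,Z)$. Then (1) holds, with $E[U^2|Z]\le a^2(1+\kappa^2)=1$. The Fisher information of the sample is $F$.

We apply the van Trees argument (Gill and Levit, 1995). Give the $\theta_i$ independent priors with density $\cos^2(\pi\theta_i/2)$ on $[-1,1]$. Let $\Delta_i$ be the derivative in $\theta_i$ of the log joint density of $\theta$ and the sample. Then $E[\Delta\Delta']=\pi^2I+F$. Integration by parts gives the first of the relations

$$E\Big\langle\hat\varphi-\varphi_\theta,\sum_i\Delta_ih_i\Big\rangle=a\rho^{(N)},\qquad E\Big\|\sum_i\Delta_ih_i\Big\|^2\le(1+\pi^2)\rho^{(N)},$$

and $F\preceq I$ gives the second. By Cauchy–Schwarz, the Bayes risk is at least $a^2\rho^{(N)}/(1+\pi^2)$. Let $N\to\infty$. ∎

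## Appendix 3: Proof of Propositions 2 and 3

### A.3.1 Control of the first stage

Put $B_Kh=E[b^K(Z)h(X)]$, $\delta_K^2=KL/T\le1$ and $\|h\|_K^2=\|h\|^2+\gamma_K\|h\|_H^2$. Let $\mathcal E$ be the event

$$\|(\hat B_K-B_K)h\|\le\delta_K\|h\|_K\qquad\text{for all }h\in H\text{ and }K\in\mathcal K.$$

**Lemma A.3:** *If $L\ge C_0\log T$, then $\Pr(\mathcal E^c)\le1/T$.*

**Proof:** The $e_j$ are orthogonal for $\|\cdot\|_K$. By (2) and (3),

$$\|h\|_\infty^2\le\kappa^2\gamma_K^{-p}\|h\|_K^2\le CK\|h\|_K^2.$$

Hence the vector $\psi(x)=(e_j(x)/\|e_j\|_K)_{j<N}$ satisfies $\|\psi(x)\|^2\le CK$ for every $N$. Also $E[\psi(X)\psi(X)']\preceq\zeta I$. Let $\Psi_t$ be the centered version of the matrix $b^K(Z_t)\psi(X_t)'$. Then $\|\Psi_t\|$, $\|E\Psi_t\Psi_t'\|$ and $\|E\Psi_t'\Psi_t\|$ are all at most $C_1K$ for a constant $C_1$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives

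$$\Pr\Big(\Big\|\sum_{t\le n}\Psi_t\Big\|\ge u\Big)\le(K+N)\exp\Big(-\frac{u^2/2}{nC_1K+C_1Ku/3}\Big).$$

Take $u=n\delta_K/2$. Outside an event of probability $(K+N)e^{-cL}$, we obtain $\|(\hat B_K-B_K)h\|\le\frac12\delta_K\|h\|_K$ on the span of $e_0,\dots,e_{N-1}$.

On the orthogonal complement of this span, (3) gives the deterministic bound

$$\|(\hat B_K-B_K)h\|\le2\sqrt{\zeta K}\|h\|_\infty\le2\kappa\sqrt{\zeta K}\,\gamma_N^{(1-p)/2}\gamma_K^{-1/2}\|h\|_K.$$

This is at most $\frac12\delta_K\|h\|_K$ for $N=\lceil T^C\rceil$. Add the two bounds and take a union over the at most $T$ values of $K$. ∎

### A.3.2 Cost and validity of the selected weights

We work on $\mathcal E$. Fix $K$ and define $\mathcal J:\mathbb R^K\to L^2_Z$ by $\mathcal Ju=u'G_K^{-1}b^K$. Then $\|\mathcal J\|^2\le\zeta$ and $\mathcal JB_K=A_K$. Lemma A.2 applies to $B'=\mathcal J\hat B_K$ with $\gamma=\gamma_K$ and with either of the choices

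$$(B,\delta)=(A_K,\sqrt\zeta\delta_K),\qquad(B,\delta)=(A,\sqrt\zeta\delta_K+\epsilon_K).$$

The resulting pair $(\mathcal J^*W'\mathcal J,\lambda')$ stabilizes $\hat B_K$ and satisfies (8). Therefore

$$\hat\lambda\le4\zeta\{\rho_T(B)+\beta(B,8\delta)+\gamma_K\}+1/T.$$

The last two terms can be absorbed. The function given by Lemma A.1(ii) for $A_K$ satisfies $A_Kh=0$ and $\|Ah\|\le\epsilon_K\|h\|$. Thus $\gamma_K\le\beta(B,8\delta)$ for both choices. Taking $h=1$ in (6) gives $1/T\le\rho_T(B)$. Hence

$$\hat\lambda\le C\{\rho_T(B)+\beta(B,8\delta)\}. \tag{12}$$

Now let $K=\hat K$. The pair $(\hat W,\hat\mu)$ stabilizes $\hat B_K$, so (8) gives

$$\|h\|^2\le2\|\hat W^{1/2}B_Kh\|^2+\tfrac12\|h\|_K^2+\hat\mu\|h\|_H^2.$$

By Lemma A.1(ii), $\gamma_K\le\hat\mu$. It follows that

$$\|h\|^2\le4\|\hat W^{1/2}B_Kh\|^2+3\hat\lambda\|h\|_H^2\qquad\text{for all }h\in H. \tag{13}$$

### A.3.3 The second stage (proof of Proposition 2)

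Let $E_1$ denote expectation given the first half of the sample. Keep $K=\hat K$, and let $\check B$ be the analogue of $\hat B_K$ in the second half. Put $h=\hat\varphi-\varphi_0$ and

$$\eta=\frac1n\sum_{t>n}\hat W^{1/2}b^K(Z_t)U_t,\qquad\Xi=\hat W^{1/2}(\check B-B_K).$$

The first order condition of (9), applied in the direction $h$, reads

$$q:=\|\hat W^{1/2}\check Bh\|^2+\hat\lambda\|h\|_H^2=\langle\eta,\hat W^{1/2}\check Bh\rangle-\hat\lambda\langle\varphi_0,h\rangle_H.$$

By Cauchy–Schwarz, $q\le\|\eta\|^2+\hat\lambda\|\varphi_0\|_H^2$. On $\mathcal E$, inequality (13) then yields

$$\|h\|^2\le8\big(1+\|\Xi\|_{HS}^2/\hat\lambda\big)\big(\|\eta\|^2+\hat\lambda\|\varphi_0\|_H^2\big). \tag{14}$$

Let $w(z)=\|\hat W^{1/2}b^K(z)\|$. Then $E_1w(Z)^2\le\zeta T\hat\lambda$, and $\sup w^2\le\zeta T$ by (8). The pair $(\Xi,\eta)$ is an average of $n$ conditionally i.i.d. centered pairs $(\Xi_t,\eta_t)$. By (3), point evaluation has norm at most $\kappa$ on $H$, so

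$$E_1\|\Xi_t\|_{HS}^2\le CT\hat\lambda,\qquad\|\Xi_t\|_{HS}^2\le CT,\qquad E_1\|\eta_t\|^2\le C\sigma^2T\hat\lambda.$$

Thus $E_1\|\Xi\|_{HS}^2\le C\hat\lambda$ and $E_1\|\eta\|^2\le C\sigma^2\hat\lambda$. In the expansion of the product of the two squared norms, terms in which some index appears only once have mean zero. Therefore

$$E_1\big[\|\Xi\|_{HS}^2\|\eta\|^2\big]\le\frac{E_1[\|\Xi_t\|_{HS}^2\|\eta_t\|^2]}{n^3}+\frac{3E_1\|\Xi_t\|_{HS}^2\,E_1\|\eta_t\|^2}{n^2}\le C\sigma^2\hat\lambda^2,$$

where we used $\hat\lambda\ge1/T$.

By (14), $E_1\|h\|^2\le Cv\hat\lambda$ on $\mathcal E$. Outside $\mathcal E$ we still have $E_1\|h\|^2\le E_1q/\hat\lambda\le Cv$. Parts (i) and (ii) follow from (12), Lemma A.3, the bound $1/T\le\rho_T(B)$, and Proposition 1. Part (iii) follows from Lemma A.3 and $\hat\lambda\ge1/T$. ∎

### A.3.4 Proof of Proposition 3

**(i) The designs.** Choose $J\asymp r^{-p}$ with $\gamma_J\le r$ and $K-J$ even. For small $r$ we have $J\le K/2$. Label $J$ values of $Z$ by $1,\dots,J$. Arrange the others in pairs, labelled $(i,s)$ with $s=\pm1$. For signs $\xi_i=\pm1$, set

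$$f(x|1)=1,\qquad f(x|j)=1+\eta e_j(x)\ \ (2\le j\le J),\qquad f(x|i,s)=1+\tau\xi_is\,e_1(x),$$

where $\tau^2=1/(Tr)\le K^{-3}$ and $\eta=c/\sqrt J$. By (2) and (3), $\|e_j\|_\infty\le C\sqrt J$ for $j\le J$. Hence $1/2\le f\le3/2$ when $c$ and $r$ are small.

Define $g_0=K1_{\{z=1\}}$ and $g_j=K(1_{\{z=j\}}-1_{\{z=1\}})/\eta$ for $2\le j\le J$. Let $g_1$ equal $\xi_is/(\tau(1-J/K))$ at $(i,s)$ and zero elsewhere. Then $\langle g_j,Ah\rangle=\langle h,e_j\rangle$ for all $j\le J$. So the pair $(\sum_jg_j\otimes g_j,\gamma_J)$ stabilizes $A$. Its cost is at most $r+(2Tr+CKJ^2)/T\le Cr$. By Proposition 1, $R_T(P)\le Cr$.

**The two hypotheses.** Let $0\le\theta\le\min\{\sqrt{\gamma_1},1/\|e_1\|_\infty\}$, and let $Y=y/2$ with $y=\pm1$. At the unpaired values of $Z$, let $y$ be an independent fair sign. At $(i,s)$, let $(X,y)$ have density

$$1+\tau\xi_i\psi_\theta,\qquad\psi_\theta=s\,(e_1(x)+\theta y),$$

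relative to the uniform distribution. The design does not depend on $\theta$. Model (1) holds with $\varphi_0=\theta e_1/2$ and $|U|\le1$.

Draw the $\xi_i$ as independent fair signs. Condition on the pair or unpaired value into which each observation falls; these labels have a law free of $\theta$. Different pairs then carry independent data. For a pair with $N$ observations, the variables $(s,x,y)$ have joint density

$$\ell_\theta=\tfrac12\prod(1+\tau\psi_\theta)+\tfrac12\prod(1-\tau\psi_\theta).$$

By the inequality of arithmetic and geometric means, $\ell_0\ge e^{-CN\tau^2}$. Under the uniform distribution, $\int\psi_\theta=0$, $\int\psi_\theta\psi_0=1$ and $\int\psi_\theta^2=1+\theta^2$. Expanding the products gives

$$\int(\ell_\theta-\ell_0)^2=\sum_{k\ge2\text{ even}}\binom Nk\tau^{2k}\big((1+\theta^2)^k-1\big)\le2\theta^2(N\tau^2)^2e^{2N\tau^2}.$$

The chi-square divergence for this pair is thus at most $2\theta^2(N\tau^2)^2e^{CN\tau^2}$.

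The count $N$ is binomial with mean $m=2T/K\ge1$, and $m\tau^2=2/(Kr)\le2$. Since $Ee^{uN/m}\le\exp(e^u)$ for $u>0$, the expected divergence is at most $C\theta^2/(Kr)^2$. There are at most $K/2$ pairs. The Kullback–Leibler divergence between the mixtures for $\theta$ and for $0$ is therefore at most $C\theta^2/(Kr^2)$.

For $\theta^2=c\min\{1,Kr^2\}$ this is at most $1/2$, and so is the total variation distance. The two structural functions are $\theta/2$ apart in $L^2$. Le Cam's two-point inequality gives the claim.

**(ii)** By Lemma A.1(ii), $\beta:=\beta(A,\tau)\ge\gamma_K$. Choose $h$ as in (5) with $\|h\|^2\ge\beta/2$, and put $h_0=h-\int h$. We have

$$\Big|\int h\Big|\le|Eh(X)|+|Eh_0(X)|\le\tau\|h\|+\sqrt\zeta\|h_0\|,$$

so $\|h\|\le C\|h_0\|$. Define

$$f'(x|z)=f(x|z)-(Ah)(z)\,h_0(x)/\|h_0\|^2.$$

Here $\|Ah\|_\infty\le\sqrt{\zeta K}\tau\|h\|$. Also $\|h_0\|_\infty\le C\sqrt K\|h\|$, by (3) and $\|h\|^2\ge\gamma_K/2$. Thus $|f'-f|\le CK\tau$, and $f'$ is a conditional density. Its operator is within $C\tau$ of $A$ in operator norm on $L^2$, and $A'h=0$. Hence $\rho_T(A')\ge\beta/2$, and Proposition 1 concludes the proof. ∎

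## Appendix 4: Proof of Propositions 4 and 5

**Lemma A.4:** *For any Hilbert–Schmidt operator $S$, with $D=\iota-SA$, and any $\lambda>0$,*

$$M_T(S_{I,\lambda})\le\|D\|^2+\lambda\|S\|^2+\frac{\|S\|_{HS}^2}{T}+\frac{\|D\|_{HS}^2}{T\lambda}.$$

**Proof:** Let $\Phi h=(Ah,\sqrt\lambda h)$ and $V=\iota(\Phi^*\Phi)^{-1}\iota^*$. We have $\iota=(S,D/\sqrt\lambda)\Phi$, and $\Phi(\Phi^*\Phi)^{-1}\Phi^*$ is an orthogonal projection. Hence $V\preceq SS^*+DD^*/\lambda$. The bias operator $\lambda\iota(\lambda+A^*A)^{-1}$ has squared norm at most $\lambda\|V\|$. Finally $S_{I,\lambda}S_{I,\lambda}^*\preceq V$, so the variance is at most $\operatorname{tr}V/T$. ∎

### A.4.1 Proof of Proposition 4

(i) For any Hilbert–Schmidt $S$, inequality (4) holds with $W=2S^*S$ and $\lambda=2\|\iota-SA\|^2$. This gives the first inequality.

If $(W,\lambda)$ stabilizes $A$ and $G=\lambda+A^*WA$, then both $\iota G^{-1/2}$ and $G^{-1/2}A^*W^{1/2}$ are contractions. Hence $\|S_{W,\lambda}\|_{HS}^2\le\operatorname{tr}W$. The bias operator $\lambda\iota G^{-1}$ has squared norm at most $\lambda$. This gives the last inequality.

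(ii) Take a stabilizing pair of cost $r\le2$, and its factorization $\iota=S_1A+D_1$ from Lemma A.1. Let $\Pi$ project on the span of $\{e_j:\gamma_j>r\}$. For $S=\Pi S_1$ we have $D=\Pi D_1+(I-\Pi)\iota$. Therefore

$$\|S\|^2\le\|S\|_{HS}^2\le Tr,\qquad\|D\|^2\le2r,\qquad\|D\|_{HS}^2\le\sum_j\min\{r,\gamma_j\}\le Cr^{1-p}.$$

The last bound uses (2) and $p<1$. Lemma A.4 with $T\lambda=r^{-p/2}$ gives $M_T^*\le Cr^{1-p/2}$. Let $r\downarrow\rho_T(A)$. The second claim follows from (i).

(iii) Let $\tilde AAe_j=k_je_j$. For $\alpha>0$, the maximal squared bias of $\tilde S_{I,\alpha}$ is $b^2=\sup_j\gamma_j\alpha^2/(\alpha+k_j)^2$. Put $\lambda=\alpha b^2$. Then

$$\lambda/\gamma_j\ge\alpha(1+k_j/\alpha)^{-2}\ge\alpha-2k_j,\qquad\text{so}\qquad\alpha+k_j\le3(k_j+\lambda/\gamma_j).$$

Each variance term $k_j/(k_j+\lambda/\gamma_j)^2$ of $S_{I,\lambda}$ is therefore at most nine times the corresponding term of $\tilde S_{I,\alpha}$. The maximal squared bias of $S_{I,\lambda}$ is at most $\sup_j\lambda/(k_j+\lambda/\gamma_j)\le3b^2$. ∎

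### A.4.2 Proof of Proposition 5

**Construction.** Let $J$ be the first index with $\gamma_J\le r$. Choose $1\le j_0\le J$ and $N>J$ as follows.

- If $2l>d$, take $\gamma_{j_0}\asymp r^{1-p/2}$ and $N=2J$. Then $\sum_{J<j\le N}\gamma_j\asymp r^{1-p}$.
- If $2l\le d$, the series $\sum\gamma_j$ diverges. Take $j_0=1$ and $N$ such that $\sum_{J<j\le N}\gamma_j\ge1/r$.

Put $m=\gamma_{j_0}/r$ and $\mathcal I=\{j_0\}\cup\{J+1,\dots,N\}$. Let $s_j^2=m/\gamma_j$ for $j\in\mathcal I$, and $s_j^2=J/r$ for the other $j$ in $\{1,\dots,J\}$.

Let $e_{j,k}$ be bounded functions with integral zero that tend to $e_j$ in $L^2$ as $k\to\infty$. If $2l>d$, take $e_{j,k}=e_j$. With $\chi_j(u)=\sqrt2\cos(\pi ju)$, define

$$a_j(x)=s_je_{j,k}(x)+1_{\{j>J\}}\sqrt{N/r}\,\chi_{k+j}(x_1),\qquad1\le j\le N.$$

Let $Z$ be uniform on $[0,1]$, and let $f(x|z)=1+T^{-1/2}\sum_{j=1}^Na_j(x)\chi_j(z)$. Then

$$Ah=\langle h,1\rangle+T^{-1/2}\sum_{j=1}^N\langle h,a_j\rangle\chi_j.$$

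As $k\to\infty$, $a_j\to s_je_j$ weakly in $L^2$, and strongly if $j\le J$. The Gram matrix $G$ of the $a_j$ tends to the diagonal matrix with entries $s_j^2+1_{\{j>J\}}N/r$.

**The $L^2$ penalty.** As $\alpha\to0$, $\tilde S_{I,\alpha}$ tends to the Moore–Penrose inverse $A^+$. Its variance term is $1/T+\operatorname{tr}G^{-1}$, and $\lim_k\operatorname{tr}G^{-1}\le3r$. The operator $A^+A$ is the orthogonal projection on a space containing $1,a_1,\dots,a_J$. So the maximal squared bias has upper limit at most $\gamma_{J+1}\le r$. For large $k$, any $T\ge1/r$ and small $\alpha$, we thus have

$$M_T(\tilde S_{I,\alpha})<6r. \tag{15}$$

**Choice of $k$ and $T$.** Put $u_j=\sqrt{\gamma_j}e_j$ and $g_j=\sqrt{T/m}\,\chi_j$. For $j\in\mathcal I$ we have $T\|Au_j\|^2\to m$. Since $\iota^*$ is compact and $\iota^*e_j=\gamma_je_j$, we also have $A^*g_j=\iota^*a_j/\sqrt m\to u_j$ in $H$. Neither quantity depends on $T$. Fix $k$ large enough for (15) and for

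$$T\|Au_j\|^2<2m,\qquad\|u_j-A^*g_j\|_H<\tfrac12,\qquad j\in\mathcal I. \tag{16}$$

Then fix $T\ge1/r$ such that $|f-1|\le1/4$. If $2l>d$, the norms $\|a_j\|_\infty$ are polynomially bounded in $1/r$, uniformly in $k$, so $T$ can be taken polynomial in $1/r$.

Finally, add $\varepsilon\sum_{j>N}2^{-j}a_j(x)\chi_j(z)$ to $f$. The new $a_j$ are bounded by one, have integral zero, and span a dense subspace of $\{1\}^\perp$. This makes $A$ injective and changes it by $O(\varepsilon)$ in Hilbert–Schmidt norm on $L^2$. With $\alpha$ fixed and $\varepsilon$ small, (15) and (16) persist, and $|f-1|\le1/2$.

**The Sobolev penalty.** Let $S=S_{W,\lambda}$ with $I\preceq W\preceq\omega I$, and put

$$t_j=\lambda\langle u_j,(\lambda+A^*WA)^{-1}u_j\rangle_H.$$

Since $\langle h,e_j\rangle=\sqrt{\gamma_j}\langle h,u_j\rangle_H$, we have $\langle SAu_j,e_j\rangle=\sqrt{\gamma_j}(1-t_j)$. Hence

$$\|SAu_j-u_j\|^2\ge\gamma_jt_j^2,\qquad\|S^*e_j\|^2\ge\gamma_j(1-t_j)^2/\|Au_j\|^2.$$

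Jensen's inequality and the monotonicity of the operator inverse give

$$\frac{\lambda}{\lambda+\omega\|Au_j\|^2}\le t_j\le\lambda\langle u_j,(\lambda+A^*A)^{-1}u_j\rangle_H=\min_g\big\{\|u_j-A^*g\|_H^2+\lambda\|g\|^2\big\}.$$

If $T\lambda\ge m/4$, then (16) gives $t_{j_0}\ge1/(1+8\omega)$. If $T\lambda<m/4$, the choice $g=g_j$ gives $t_j\le1/2$ for all $j\in\mathcal I$. In both cases

$$M_T(S,u_{j_0})\ge\min\Big\{\frac{\gamma_{j_0}}{(1+8\omega)^2},\ \frac{r}{8\gamma_{j_0}}\sum_{J<j\le N}\gamma_j\Big\}.$$

The choices of $j_0$ and $N$ give the claim, with $\varphi_0=u_{j_0}$. ∎

## Appendix 5: Proof of Propositions 6 and 7

### A.5.1 Proof of Proposition 6

Let $d_j$ be the distance from $ja$ to the nearest integer. For $j\ge1$, the eigenvalues of $\tilde AA$ are $k_j\asymp d_j^2/j^2$. We use three properties of the $d_j$.

(a) Since $a$ is a quadratic irrational, $d_j\ge c/j$. Hence $|d_i-d_j|\ge c/(i+j)$ for $i\ne j$, and the $i$th smallest of $d_1,\dots,d_N$ is at least $ci/N$.

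(b) The denominators $q$ of the convergents of $a$ satisfy $d_q\le1/q$, and successive denominators have ratio at most 3. Thus $k_q\asymp q^{-4}$ along a geometrically growing sequence.

(c) For all $j$, $d_j+d_{j+1}\ge d_1=a$.

**The oracle risk.** The pair $(\sum_{j<K}k_j^{-1}e_j\otimes e_j,\gamma_K)$ stabilizes both $A$ and $A_K$. By (a), its cost is $O(K^{-2}+K^4/T)$, which is $O(T^{-1/3})$ for $K\asymp T^{1/6}$. Inequality (6) with $h=\sqrt{\gamma_q}e_q$ and $q\asymp T^{1/6}$ gives the matching lower bound. For this $K$ we have $KL\rho_T(A_K)\to0$. So Proposition 2(i) and (7) give the rate of the estimator (9).

**The usual estimators.** Let $s=0$ for the $L^2$ penalty and $s=1$ for the Sobolev penalty. For $\lambda>1$ the bias is bounded away from zero, so let $\lambda\le1$. The terms with $j=0$ are negligible. By (a) and (b), the maximal squared bias is of order

$$\sup_{j\ge1}\ j^{-2}\Big(\frac{\lambda j^{2s}}{k_j+\lambda j^{2s}}\Big)^2\asymp\lambda^{1/(2+s)}.$$

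The variance is of order $T^{-1}\sum_{j\ge1}k_j/(k_j+\lambda j^{2s})^2$. Put $N_0=\lambda^{-1/(2+2s)}$. By (c), the terms with $j\le N_0$ contribute at least $cN_0^3$ to the sum. By (a), a dyadic block $N\le j<2N$ contributes at most

$$C\sum_{i\ge1}\frac1{i^2N^{-4}+\lambda N^{2s}}\le CN^{2-s}\lambda^{-1/2}.$$

Since $k_j\le Cj^{-2}$, the block also contributes at most $CN^{-1-4s}\lambda^{-2}$. Use the first bound for $N\le N_0$ and the second for $N>N_0$. The sum is then $O(N_0^3)$.

Thus the maximal MISE is of order $\lambda^{1/(2+s)}+T^{-1}\lambda^{-3/(2+2s)}$. Its minimum is of order $T^{-1/4}$ for $s=0$ and $T^{-4/13}$ for $s=1$. ∎

### A.5.2 Proof of Proposition 7

Choose odd integers $n_1<n_2<\cdots$ such that $n_k>2k$, and $\vartheta_T\le4^{-k-1}/3$ for all $T>n_k$. Let $\mathcal N$ map $e_{n_k}$ to $e_{2k}$ for $k\ge1$, and all other basis functions to zero. Then $\|\mathcal N\|=1$ on $L^2$ and $\mathcal N^2=0$.

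Let $\Sigma e_0=e_0$ and $\Sigma e_j=e_j/(16j^2)$, and set $A=\Sigma(I+\mathcal N)$. This is the conditional expectation operator of

$$f(x|z)=1+\sum_{j\ge1}\frac{e_j(z)\,(e_j+\mathcal N^*e_j)(x)}{16j^2}.$$

The series converges uniformly, and $|f-1|\le\pi^2/24<1/2$. Since $I+\mathcal N$ has inverse $I-\mathcal N$, the operator $A$ is injective with singular values of order $j^{-2}$.

**Upper bound.** Let $\Pi$ project on the span of $e_0,\dots,e_J$, and take $S=(I-\mathcal N)\Sigma^{-1}\Pi$. Then

$$I-SA=(I-\mathcal N)(I-\Pi)(I+\mathcal N).$$

This operator has norm at most 4 on $L^2$. It vanishes on the range of $\Pi$, because $\mathcal N$ lowers indices. Hence $D=\iota-SA$ and $S$ satisfy

$$\|D\|^2\le CJ^{-2},\quad\|D\|_{HS}^2\le CJ^{-1},\quad\|S\|^2\le CJ^4,\quad\|S\|_{HS}^2\le CJ^5.$$

Lemma A.4 with $\lambda=J^{-6}$ and $J\asymp T^{1/7}$ gives $M_T^*=O(T^{-2/7})$.

**Lower bound.** Let $\varphi_0=\sum_{k\ge1}2^{-k}e_{2k}$. This function is analytic, and $\|\varphi_0\|\le1$. Put $h_k=e_{2k}-e_{n_k}$. Then $Ah_k=-\Sigma e_{n_k}$, so $\|Ah_k\|\le T^{-1/2}$ whenever $T\le n_k$. For such $T$, and any $S$ with $SA$ self-adjoint,

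$$2^{-k}=\langle\varphi_0-SA\varphi_0,h_k\rangle+\langle\varphi_0,SAh_k\rangle\le\sqrt2\,\|\varphi_0-SA\varphi_0\|+\frac{\|S\|}{\sqrt T}\le\sqrt{3M_T(S,\varphi_0)}.$$

For $n_k<T\le n_{k+1}$ this gives $M_T(S,\varphi_0)\ge4^{-k-1}/3\ge\vartheta_T$. ∎
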